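# ON A SHARP TWO-POINT MEAN VALUE INEQUALITY ON A LEVEL SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a function be continuous near the unit ball of a normed space of finite dimension $d\ge2$. Suppose that it exceeds a number $c$ at the centre, while the points where it does not exceed $c$ form an $\varepsilon$-net for the ball of radius $1/2$, with $\varepsilon<1/2$. We find two points of the level $c$ such that a convex combination of the limiting directions of Fréchet subgradients at these points has norm at most $(2\varepsilon)^{1/\lceil\log_2d\rceil}$. For a smooth function without critical points on this level, this gives two almost opposite gradients. The exponent is the best possible in every dimension, even for $C^\infty$ functions. For $N\geq2$ points we obtain the exponent $1/\lceil\log_Nd\rceil$, which is optimal up to the factor $N-1$. We deduce theorems of Hartogs and Helly type for truncations of smooth functions whose large gradients stay uniformly away from being opposite.

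**Keywords:** Fréchet subdifferential, Mean value inequality, Level set, Carathéodory number, Upper limit of smooth functions.

## 1. Introduction

Our starting point is Khlopin's two-sided mean value inequality.

**Proposition 1** [8, Theorem 1]. *Suppose that $f$ is a continuous real function on a Fréchet smooth space with closed unit ball $B$, that $s<f(v)-f(u)$, and that $\varepsilon>0$. Then some $z\in[u;v]+\varepsilon B$ and $\zeta\in\hat\partial f(z)$ satisfy*

$$s<\zeta(v-u)\quad\text{and}\quad|f(z)-f(u)|\le|s|+\varepsilon .$$

With $s=0$, this places a subgradient arbitrarily close to a prescribed level. A critical point cannot be placed there, as the function $x(x-2)$ on $[0;2]$ shows [8, Remark 3]. What remains on the zero level in that example is a pair of opposite derivatives. In dimension $d$, the scheme of [8, Sect. 4] is to apply the inequality in every direction, pass to a small convex combination of subgradients, and reduce it to $d+1$ terms by Carathéodory's theorem [8, Remark 4]. We ask: *how small a combination can be formed from fewer points of the level, and in particular from two?*

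We study this question under the following assumption, which says that the set $\{f>c\}$ contains the origin but is thin:

$$f(0)>c\quad\text{and}\quad\min_{x+\varepsilon B}f\le c\ \ \text{for all }x\in\tfrac12B. \tag{1.1}$$

Only the directions of subgradients matter here, so we normalize them. With $d+1$ points, a separation argument yields a combination of norm $O(\varepsilon)$. We prove that two points suffice to make the combination small in every dimension $d\ge2$, and that the exact worst-case order is then

$$\varepsilon^{1/\lceil\log_2d\rceil}.$$

Thus the order is $\varepsilon$ in the plane, $\varepsilon^{1/2}$ in dimensions 3 and 4, $\varepsilon^{1/3}$ in dimensions 5 to 8, and so on.

As for earlier work, convex combinations of subgradients are derived from mean value inequalities in [8] and, by means of the multidirectional inequality [3], in [9]. The Carathéodory number can be lowered for connected sets (Fenchel; Hanner and Rådström [7]) and for sets with convex projections (Bárány and Karasev [2]). The normals to a level set need have neither property. In a Euclidean space, the approximate Carathéodory theorem, which goes back to Maurey, reduces a combination of unit vectors to $N$ terms with error $\sqrt{2/N}$ [1, Theorem 1.1]. This error does not vanish with $\varepsilon$. We know of no earlier bound under (1.1) that tends to zero with $\varepsilon$ and uses a number of points independent of $d$.

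Our proof uses several classical devices: pseudo-gradient fields [10], coloured covers from dimension theory, the Brouwer degree [5, Ch. 1], and the fact that a diameter is a double normal. The gluing of partial maps is in the spirit of equiconnected spaces [6].

Section 2 fixes the notation. Section 3 proves the inequality for any number $N\ge2$ of points, and Section 4 gives examples that match it for $N=2$. Section 5 applies it to families of smooth functions.

## 2. Definitions and notation

From now on, $\mathbb X$ is a real normed space of finite dimension $d\ge2$, and $B$ and $B^*$ are the closed unit balls of $\mathbb X$ and $\mathbb X^*$. We write $[m:n]$ for the set of integers from $m$ to $n$.

Let $f$ be continuous on an open set $G\subset\mathbb X$. Its Fréchet subdifferential at $x\in G$ is

$$\hat\partial f(x)=\Big\{\zeta\in\mathbb X^*\ \Big|\ \liminf_{y\to x}\frac{f(y)-f(x)-\zeta(y-x)}{\|y-x\|}\ge0\Big\}.$$

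The set $\mathcal N_f(z)$ of *limiting directions* at $z\in G$ consists of all limits of $\zeta_n/\|\zeta_n\|$ with $0\ne\zeta_n\in\hat\partial f(x_n)$ and $x_n\to z$. The graph of $\mathcal N_f$ is closed in $G\times\mathbb X^*$. If $f$ is $C^1$-smooth and $f'(z)\ne0$, then $\mathcal N_f(z)=\{f'(z)/\|f'(z)\|\}$.

We need a form of the standard monotonicity criterion (cf. [4]).

**Lemma 1.** *Let $z\in G$ and $w\in\mathbb X$ satisfy $\nu w<0$ for all $\nu\in\mathcal N_f(z)$. Then there is $\eta>0$ such that*

$$f(x+tw')\le f(x)\le f(x-tw')\quad\text{for all}\quad x\in z+\eta B,\quad w'\in w+\eta B,\quad t\in[0;\eta].$$

P r o o f. There is $r>0$ such that $z+rB\subset G$ and $\zeta w'\le0$ whenever $x\in z+rB$, $\zeta\in\hat\partial f(x)$, and $w'\in w+rB$. Otherwise, normalizing and passing to the limit, we would find $\nu\in\mathcal N_f(z)$ with $\nu w\ge0$.

Take $\eta<r$ so small that all the points $x\pm tw'$ in the statement lie in $z+(r/2)B$. Suppose that one of the two inequalities fails. Apply Proposition 1 with $s=0$ and $\varepsilon=r/4$ to a continuous extension of $f|_{z+rB}$. It gives a subgradient $\zeta$ at an interior point of $z+rB$ with $\zeta w'>0$, a contradiction. □

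## 3. Mean value inequality on a level set

**Theorem 1.** *Let $N\ge2$ be an integer, $k=\lceil\log_Nd\rceil$, and $0<\varepsilon<1/2$. Let $f$ be continuous on an open set $G\supset B$ and satisfy (1.1). Then there exist points $z_1,\dots,z_N\in B$ and a covector $\xi\in\operatorname{co}\big(\mathcal N_f(z_1)\cup\dots\cup\mathcal N_f(z_N)\big)$ such that*

$$f(z_1)=\dots=f(z_N)=c\quad\text{and}\quad\|\xi\|\le(2\varepsilon)^{1/k}. \tag{3.1}$$

P r o o f. We may take $c=0$. Put

$$D=\tfrac12B,\qquad A=\{x\in G\mid f(x)\le0\},\qquad\Sigma=\{z\in B\mid f(z)=0\}.$$

Let $\Xi$ be the union of the sets $\operatorname{co}\bigcup_i\mathcal N_f(z_i)$ over all $z_1,\dots,z_N\in\Sigma$. The graph of $\mathcal N_f$ over $\Sigma$ is compact, so $\Xi$ is compact by Carathéodory's theorem. Suppose that the assertion is false. Then there is $\varkappa$ such that

$$(2\varepsilon)^{1/k}<\varkappa<1\quad\text{and}\quad\Xi\cap\varkappa B^*=\varnothing. \tag{3.2}$$

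**Step 1: common directions of descent.** For every nonempty $S\subset[1:N]$, we construct a Lipschitz map $V_S:\mathbb X^S\to B$ such that

$$\nu V_S(y)<-\varkappa\quad\text{whenever}\quad y\in B^S,\quad i\in S,\quad y_i\in\Sigma,\quad\nu\in\mathcal N_f(y_i). \tag{3.3}$$

For $v\in B$, let $O_v$ be the set of $y\in\mathbb X^S$ such that $\nu v<-\varkappa$ for all $i\in S$ with $y_i\in\Sigma$ and all $\nu\in\mathcal N_f(y_i)$. This set is open, because the graph of $\mathcal N_f$ over $\Sigma$ is compact.

For each $y$, the compact convex set $\operatorname{co}\bigcup\{\mathcal N_f(y_i)\mid y_i\in\Sigma\}$ lies in $\Xi$. By (3.2), it is either empty or strictly separated from $\varkappa B^*$. Hence the sets $O_v$ cover $\mathbb X^S$. Choose finitely many vectors $v_l\in B$ and smooth functions $\phi_l\ge0$ with compact supports in $O_{v_l}$ such that $\sum_l\phi_l\le1$, with equality on $B^S$. Then $V_S=\sum_l\phi_lv_l$ satisfies (3.3).

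**Step 2: gluing $N$ maps into one.** Let $U$ be a relatively open subset of $D$. Call a continuous map $u:U\to A$ a *$\rho$-shift* if $\|u(x)-x\|\le\rho$ for all $x\in U$. We prove the following claim.

*If $0<\rho\le\varkappa/2$ and each of $U_1,\dots,U_N$ carries a $\rho$-shift, then $U=U_1\cup\dots\cup U_N$ carries a $(\rho/\varkappa)$-shift.*

Let $u_i$ be the given shifts, and put $u_i(x)=x$ for $x\in D\setminus U_i$. Choose continuous functions $\lambda_i:D\to[0;1]$ that are positive exactly on $U_i$. For $x\in U$ and nonempty $S\subset[1:N]$, set

$$\mu_S(x)=\frac{\big(\min_{i\in S}\lambda_i(x)-\max_{i\notin S}\lambda_i(x)\big)_+}{\max_i\lambda_i(x)},$$

where the maximum over the empty set is zero. The numerator is the length of the set of those $s>0$ for which $\{i\mid\lambda_i(x)>s\}=S$. Thus the continuous functions $\mu_S$ sum to one. Moreover, if $\mu_S(x)>0$, then $x\in U_i$ for all $i\in S$, and $S$ contains every index that maximizes $\lambda_i(x)$.

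We move all the points $u_i(x)$ towards $x$ and add a common drift $w$. Namely, for $x\in U$, consider on $[0;1]$ the Cauchy problem

$$\dot w=\frac\rho\varkappa\sum_S\mu_S(x)\,V_S\big((y_i)_{i\in S}\big),\qquad w(0)=0,\qquad\text{where}\quad y_i=x+(1-t)\big(u_i(x)-x\big)+w.$$

The right-hand side is bounded and is Lipschitz in $w$, uniformly in $(t,x)$. It is also continuous in $(t,w,x)$. Indeed, $u_i$ can be discontinuous only at points outside $U_i$; there $\mu_S$ vanishes for every $S\ni i$, and $V_S$ is bounded. Hence the solution $w(t,x)$ exists, is unique, and is continuous in $x$.

Since $\|w(t,x)\|\le t\rho/\varkappa$, we have $\|y_i(t)-x\|\le\rho/\varkappa\le1/2$. So all the curves $y_i$ stay in $B$. They end at the same point

$$u(x)=x+w(1,x).$$

It remains to show that $u(x)\in A$. Take an index $i$ that maximizes $\lambda_i(x)$. Then $y_i(0)=u_i(x)\in A$, and $i$ belongs to every $S$ with $\mu_S(x)>0$. Suppose that $f(y_i(1))>0$, and let $t_0<1$ be the last time at which $f(y_i(t_0))=0$. By (3.3),

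$$\nu\dot y_i(t_0)=\nu\big(x-u_i(x)\big)+\nu\dot w(t_0,x)<\rho-\rho=0\quad\text{for all}\quad\nu\in\mathcal N_f(y_i(t_0)).$$

Lemma 1 gives $f(y_i(t))\le0$ for $t$ slightly greater than $t_0$. This contradicts the choice of $t_0$ and proves the claim.

**Step 3: $k$ rounds of gluing.** By (3.2), there is $\delta>0$ such that the number $\rho=(\varepsilon+\delta)\varkappa^{-k}$ satisfies $\rho+\delta<1/2$.

Take a locally finite triangulation of $\mathbb X$ with mesh less than $\delta/2$. The open stars of the vertices of its barycentric subdivision cover $\mathbb X$ and have diameters less than $\delta$. Give a star the colour $i\in[0:d]$ if its vertex is the barycentre of an $i$-dimensional simplex. Distinct stars of the same colour are disjoint. Let $U_i$ be the part of $D$ covered by the stars of colour $i$.

By (1.1), for each star $Q$ meeting $D$, some point of $A$ lies within $\varepsilon+\delta$ of all points of $Q$. Thus each $U_i$ carries a locally constant $(\varepsilon+\delta)$-shift.

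Leave $U_0$ aside. Complete the list $U_1,\dots,U_d$ by empty sets to a list of $N^k$ sets, and glue them in groups of $N$ by Step 2. After $k$ rounds we obtain a $\rho$-shift $u$ on $U_1\cup\dots\cup U_d$. This set contains the compact set $D\setminus U_0$.

**Step 4: the origin is enclosed.** Restrict the map $x\mapsto u(x)-x$ to $D\setminus U_0$ and extend it to a continuous map $D\to\rho B$. We keep the notation $u$ for the resulting map on $D$. Since $\rho<1/2$, the linear homotopy to the identity gives $\deg(u,\operatorname{int}D,0)=1$.

All zeros of $u$ lie in $\rho B$. None of them lies in $D\setminus U_0$, because $0\notin A$. Hence they are covered by the stars of colour 0 that meet $\rho B$. These finitely many stars are disjoint, and their closures lie in $\operatorname{int}D$. By additivity of the degree, $\deg(u,Q,0)\ne0$ for one such star $Q$. Its boundary lies in $D\setminus U_0$, so $u(\partial Q)\subset A$.

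Let $\Omega$ be the connected component of the open set $\{x\in G\mid f(x)>0\}$ that contains the origin. It does not meet $u(\partial Q)$. Therefore $\deg(u,Q,y)\ne0$ for all $y\in\Omega$, whence

$$\Omega\subset u(Q)\subset B.$$

**Step 5: a diameter of $\Omega$.** Let $z_1,z_2\in\operatorname{cl}\Omega$ realize the diameter of $\Omega$. They are boundary points of $\Omega$, so they belong to $\Sigma$. By (3.3), Lemma 1 applies at both points with the same vector $w=V_{\{1,2\}}(z_1,z_2)$. Let $\eta$ serve for both.

If $x\in\Omega\cap(z_i+\eta B)$ and $w'\in w+\eta B$, then $f$ is positive on the segment $[x;x-\eta w']$, so this segment lies in $\Omega$. Letting $x\to z_i$, we get $z_i-\eta w'\in\operatorname{cl}\Omega$. Take $w'=w-\tau(z_1-z_2)$ with a small $\tau>0$ for $i=1$, and $w'=w$ for $i=2$. We obtain two points of $\operatorname{cl}\Omega$ at distance $(1+\eta\tau)\|z_1-z_2\|$, which exceeds the diameter. This contradiction completes the proof. □

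**Corollary 1.** *Let $0<\varepsilon<1/2$, and let $f$ be $C^1$-smooth near $B$, satisfy (1.1), and have no critical points of level $c$ in $B$. Then there are $z_1,z_2\in B$ such that*

$$f(z_1)=f(z_2)=c\quad\text{and}\quad\Big\|\frac{f'(z_1)}{\|f'(z_1)\|}+\frac{f'(z_2)}{\|f'(z_2)\|}\Big\|\le4\,(2\varepsilon)^{1/\lceil\log_2d\rceil}.$$

P r o o f. Theorem 1 with $N=2$ gives $\xi=\alpha\nu_1+(1-\alpha)\nu_2$, where $\nu_1,\nu_2$ are the normalized gradients. Then $|2\alpha-1|\le\|\xi\|$ and $\nu_1+\nu_2=2\xi-(2\alpha-1)(\nu_1-\nu_2)$. Hence $\|\nu_1+\nu_2\|\le4\|\xi\|$. □

*Remark 1.* For a nonsmooth function one has to count points rather than subgradients. Let $p_0,\dots,p_d$ be the vertices of a regular simplex inscribed in the Euclidean unit sphere. The function $f(x)=\varepsilon+\min_ip_ix$ satisfies (1.1) with $c=0$. Its only Fréchet subgradients are the $p_i$, and the convex hull of any $d$ of them is at distance $1/d$ from the origin.

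## 4. Sharpness of the exponent

Each round of gluing costs a factor $1/\varkappa$. The next theorem shows that for $N=2$ no round can be saved, even if the points are allowed to leave the level.

**Theorem 2.** *Let $\mathbb X$ be $\mathbb R^d$ with the maximum norm. Let $N\ge2$, $k=\lceil\log_Nd\rceil$, and $0<\varepsilon<1/2$. There is a function $f\in C^\infty(\mathbb X)$ that satisfies (1.1) with $c=0$, has no critical points in $B$, and obeys*

$$\Big\|\sum_{r=1}^N\alpha_r\frac{f'(z_r)}{\|f'(z_r)\|}\Big\|\ge\frac12\Big(\frac{\varepsilon^{1/k}}{15N}\Big)^{N-1} \tag{4.1}$$

*for all $z_1,\dots,z_N\in B$ and all nonnegative $\alpha_1,\dots,\alpha_N$ with sum one. For $N=2$, the right-hand side equals $\varepsilon^{1/k}/60$.*

P r o o f. **Step 1: a piecewise smooth function.** Put $\beta=\varepsilon/3$ and $q=(\beta/d)^{1/k}$. Since $d\le N^k$, we have

$$\frac{\varepsilon^{1/k}}{3N}\le q<1. \tag{4.2}$$

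Define the weights

$$\omega_m=q^{\lceil\log_N\min(m,d)\rceil},\qquad m\in[1:2d-1].$$

Then $\omega_1=1$ and $\sum_{m\ge d}\omega_m=dq^k=\beta$. Also, $\omega_{m'}\ge q\omega_m$ whenever $m<d$ and $m'\le Nm$.

Let $\psi(t)=\sqrt{t^2+\beta^2}-\beta$. On $[0;\infty)$, the derivative $\psi'$ increases from $0$ and stays below $1$, and $\psi(t)\ge\max(0,t-\beta)$. Write $x_{(0)}\le\dots\le x_{(d-1)}$ for the coordinates of $x$ in nondecreasing order, and set

$$g(x)=\sum_{m=1}^{d-1}\omega_m\,\psi\big(x_{(m)}-x_{(0)}\big)-\beta\,\big(1+x_{(0)}\big).$$

This function is Lipschitz, and $g(0)=-\beta$. Given $x\in\frac12B$, decrease one of its least coordinates by $\varepsilon$. The resulting point $u\in x+\varepsilon B$ satisfies

$$g(u)\ge\psi(3\beta)-\tfrac32\beta\ge\beta/2. \tag{4.3}$$

The required function will be a mollification of $-g$.

Fix $x\in\mathbb X$. Let $J(x)$ be the set of indices of its least coordinates, and let $j=|J(x)|$. Put

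$$a_m=\omega_m\psi'\big(x_{(m)}-x_{(0)}\big)\ \text{ for }1\le m<d,\qquad a_m=\omega_m\ \text{ for }d\le m<2d,\qquad a=\sum_{m=1}^{2d-1}a_m.$$

Then $a_m=0$ for $m<j$. The ratio $a_m/\omega_m$ is nondecreasing in $m$, so

$$a_{m'}\ge qa_m\quad\text{whenever}\quad m<d\quad\text{and}\quad m\le m'\le\min(Nm,2d-1). \tag{4.4}$$

Say that a bijection $\pi:[0:d-1]\to[1:d]$ *sorts* $x$ if $x_{\pi(m)}=x_{(m)}$ for all $m$. Let $C(x)$ be the convex hull of the covectors

$$\zeta_\pi=\sum_{m=1}^{d-1}a_me_{\pi(m)}-a\,e_{\pi(0)}$$

over all $\pi$ that sort $x$; here $e_1,\dots,e_d$ are the coordinate functionals.

If the coordinates of $x$ are distinct, then $C(x)=\{g'(x)\}$. The map $C$ is upper semicontinuous, since a bijection that sorts a point close enough to $x$ also sorts $x$. The dual norm is the $\ell_1$-norm, and the coordinates of each $\zeta_\pi$ sum to $-\beta$. Hence

$$\beta\le\|\zeta\|\le2a\quad\text{for all}\quad\zeta\in C(x). \tag{4.5}$$

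**Step 2: test vectors.** For $S\subset[1:d]$, let $v_S\in B$ have coordinates $-1$ on $S$ and $0$ elsewhere. We claim that every $\zeta\in C(x)$ and every $S\supset J(x)$ satisfy

$$\zeta v_S\ge0,\qquad\text{and moreover}\qquad\zeta v_S\ge\frac q4\|\zeta\|\quad\text{if}\quad|S|\le N|J(x)|. \tag{4.6}$$

Let $\pi$ sort $x$. Put $M=\{m\in[j:d-1]\mid\pi(m)\in S\}$ and $t=|M|=|S|-j$. Since $a_m=0$ for $m<j$,

$$\zeta_\pi v_S=a-\sum_{m\in M}a_m=\sum_{m\in[1:2d-1]\setminus M}a_m\ge0.$$

This proves the first inequality.

Now let $|S|\le Nj$. Then $t\le(N-1)j$ and $t<d$, so $m+t\le\min(Nm,2d-1)$ for all $m\in M$. For a nonempty $M'\subset M$, the union of the intervals $[m:m+t]$ over $m\in M'$ contains $M'$ and the $t$ integers following $\max M'$. Hence it has at least $|M'|$ elements outside $M$. By Hall's marriage theorem, we can assign to the elements $m\in M$ distinct numbers $m'\in[m:m+t]\setminus M$. Summing (4.4) over these pairs gives

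$$\zeta_\pi v_S\ge q\sum_{m\in M}a_m=q\,(a-\zeta_\pi v_S).$$

Thus $\zeta_\pi v_S\ge qa/2$. The number $a$ does not depend on $\pi$, so the same bound holds for all $\zeta\in C(x)$. Together with (4.5), this proves (4.6).

**Step 3: convex combinations.** Take any points $x^1,\dots,x^N$, numbered so that $|J(x^1)|\le\dots\le|J(x^N)|$, and any $\zeta_r\in C(x^r)$. For convex coefficients $\alpha_r$, put

$$\xi=\sum_{r=1}^N\alpha_r\frac{\zeta_r}{\|\zeta_r\|},\qquad\sigma_r=\|\xi\|+\sum_{s>r}\alpha_s,\qquad S_r=J(x^1)\cup\dots\cup J(x^r).$$

We have $|S_r|\le N|J(x^r)|$. Apply $\xi$ to $v_{S_r}$. By (4.6), the terms with $s<r$ are nonnegative and the $r$-th term is at least $q\alpha_r/4$. Therefore

$$\|\xi\|\ge\xi v_{S_r}\ge\frac q4\alpha_r-\sum_{s>r}\alpha_s.$$

So $\alpha_r\le4\sigma_r/q$, and $\sigma_{r-1}=\sigma_r+\alpha_r\le(1+4/q)\sigma_r$ for $r\ge2$.

The triangle inequality gives $\alpha_1\le\sigma_1$, while $1-\alpha_1\le\sigma_1$ by definition. Thus $\sigma_1\ge1/2$. Since $\sigma_N=\|\xi\|$, we obtain

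$$\|\xi\|\ge\frac12\Big(1+\frac4q\Big)^{1-N}>\frac12\Big(\frac q5\Big)^{N-1}. \tag{4.7}$$

**Step 4: smoothing.** Let $\eta>0$. Each $x\in B$ has an open neighbourhood on which $C(\cdot)\subset C(x)+\eta B^*$. By compactness, for all small $\tau>0$, every ball $z+\tau B$ with $z\in B$ lies in one of these neighbourhoods.

Let $f$ be the convolution of $-g$ with a smooth probability density supported in $\tau B$. The sets $C(x)+\eta B^*$ are closed and convex. Hence for each $z\in B$ there are $x\in B$ and $\zeta\in C(x)$ such that $\|f'(z)+\zeta\|\le\eta$. If $\eta<\beta$, then (4.5) shows that $f'(z)\ne0$ and

$$\Big\|\frac{f'(z)}{\|f'(z)\|}+\frac\zeta{\|\zeta\|}\Big\|\le\frac{2\eta}\beta.$$

For small $\eta$, inequality (4.1) now follows from (4.7) and (4.2). Finally, $f\to-g$ uniformly as $\tau\downarrow0$. So (1.1) holds for small $\tau$, by (4.3) and the equality $g(0)=-\beta$. □

*Remark 2.* For the maximum norm and $N=2$, the bounds (3.1) and (4.1) differ by a factor of at most 120, whatever $d$ and $\varepsilon$ are. By equivalence of norms, the exponent $1/\lceil\log_2d\rceil$ is optimal in every normed space of dimension $d$. For general $N$, the optimal exponent lies between $1/k$ and $(N-1)/k$, so for each fixed $N$ it is of order $1/\log d$. We have not determined its exact value for $3\le N<d$.

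*Remark 3.* The two-point inequality has no analogue valid in all reflexive spaces. Consider the $\ell_2$-sum of the spaces from Theorem 2 over all $d$. Given $\varepsilon$, choose $d$ with $\varepsilon^{1/\lceil\log_2d\rceil}\ge1/2$ and compose the corresponding $f$ with the projection onto that summand. Then (1.1) holds, but every convex combination of two normalized gradients at points of $B$ has norm at least $1/120$.

## 5. Upper limits and subsequences of smooth functions

Let $f_\theta$, $\theta\in[0;\infty)$, be $C^1$-smooth functions on an open set $G\subset\mathbb X$, and let $a<b$ be real numbers. As in [8, Sect. 4], we collect only the gradients at points where the value is localized from both sides:

$$Z=\{f_\theta'(x)\mid\theta\ge0,\ x\in G,\ a<f_\theta(x)<b\}.$$

Accordingly, the conclusions concern the truncations $g_\theta=\max(a,\min(b,f_\theta))$. Part (a) below resembles Hartogs' lemma on subharmonic functions, and part (b) resembles Helly's selection theorem.

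**Proposition 2.** *Assume that there are positive $R$ and $\gamma$ such that*

$$\Big\|\frac\zeta{\|\zeta\|}+\frac{\zeta'}{\|\zeta'\|}\Big\|\ge\gamma\quad\text{for all}\quad\zeta,\zeta'\in Z\setminus RB^*. \tag{5.1}$$

*(a) If $h$ is continuous on $G$ and $\limsup_{\theta\uparrow\infty}g_\theta\le h$ on a dense subset of $G$, then $\limsup_{\theta\uparrow\infty}\max_K(g_\theta-h)\le0$ for every nonempty compact $K\subset G$.*

*(b) Every sequence $g_{\theta_n}$ has a subsequence that converges almost everywhere on $G$.*

P r o o f. Give $\mathbb X\times\mathbb R$ the norm $\max(\|x\|,|t|)$, and let $\tilde B$ be its unit ball. Put $W=G\times(a;b)$ and $F_\theta(x,t)=f_\theta(x)-t$ on $W$.

On the zero level, the gradients of $F_\theta$ have the form $(\zeta,-1)$ with $\zeta\in Z$. There is $\varkappa>0$ such that the sum of any two such covectors, after each is normalized, has norm greater than $\varkappa$. Indeed, their last coordinates are negative. If a sequence of such sums tended to zero, both last coordinates would tend to zero. Then $\|\zeta\|,\|\zeta'\|\to\infty$, and (5.1) would fail.

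Choose $\varepsilon\in(0;1/2)$ with $4(2\varepsilon)^{1/\lceil\log_2(d+1)\rceil}\le\varkappa$. By Corollary 1, no translated and rescaled copy of $\pm F_\theta$ satisfies (1.1) with $c=0$. This yields the following property.

(∗) *If $p+r\tilde B\subset W$ and $F_\theta(p)\ne0$, then $F_\theta$ has the sign of $F_\theta(p)$ on some ball of radius $\varepsilon r$ contained in $p+r\tilde B$.*

**Part (a).** If the assertion fails, there are $\eta>0$, $\theta_n\to\infty$, and $x_n\to x\in G$ with $g_{\theta_n}(x_n)\ge h(x)+2\eta$. Put $t=h(x)+\eta$. By density and continuity, $h\ge a$. Hence $a<t<b$ and $F_{\theta_n}(x_n,t)>0$.

Choose $r>0$ such that $(x,t)+2r\tilde B$ lies in $W$ and strictly above the graph of $h$. By (∗), for large $n$ this ball contains a ball of radius $\varepsilon r$ on which $F_{\theta_n}>0$. Along a subsequence, these smaller balls contain a common nonempty open set. Pick a point $(y,t')$ in it with $y$ in the given dense set. Then $g_{\theta_n}(y)>t'>h(y)$ along this subsequence, a contradiction.

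**Part (b).** Passing to a subsequence, we may assume that the graphs of $g_{\theta_n}$ converge in the Painlevé–Kuratowski sense to a closed set $\Gamma$ [11, Theorem 4.18].

Let $p+2r\tilde B\subset W$. For each $n$, apply (∗) at a point of $p+r\tilde B$ where $F_{\theta_n}\ne0$. We get a ball of radius $\varepsilon r$ in $p+2r\tilde B$ that misses the graph of $g_{\theta_n}$. The open ball of radius $\varepsilon r$ about a cluster point of the centres misses $\Gamma$. Thus $\Gamma$ has no density points in $W$, and $\Gamma\cap W$ has Lebesgue measure zero.

For $x\in G$, the section $\Gamma_x=\{t\mid(x,t)\in\Gamma\}\subset[a;b]$ contains all cluster points of $g_{\theta_n}(x)$. It is an interval. Indeed, any two of its elements are limits of $g_{\theta_n}(x_n)$ and $g_{\theta_n}(x_n')$ with $x_n,x_n'\to x$, and the intermediate values are attained on $[x_n;x_n']$. By Fubini's theorem, $\Gamma_x$ is a single point for almost all $x$. At such $x$ the sequence $g_{\theta_n}(x)$ converges. □

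*Remark 4.* Part (a) also applies to the family $-f_\theta$. Hence, under (5.1), if the functions $g_\theta$ converge on a dense set to a function continuous on $G$, then they converge to it locally uniformly.

*Remark 5.* Condition (5.1) requires neither a Lipschitz bound nor a common direction of monotonicity. In the plane, $Z$ may contain narrow sectors around three rays at angles of $120^\circ$, in which case $\operatorname{co}Z=\mathbb X^*$. On the other hand, a single pair of opposite rays in $Z$ can destroy (b), as the family $f_\theta(x)=\sin(\theta\,\zeta x)$ with $\zeta\ne0$, $a=-1$, $b=1$ shows.

## REFERENCES

1. Adiprasito K., Bárány I., Mustafa N. H., Terpai T. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020. Vol. 64. P. 233–258. arXiv:1806.08725
2. Bárány I., Karasev R. Notes about the Carathéodory number. *Discrete Comput. Geom.*, 2012. Vol. 48. P. 783–792. arXiv:1112.5942
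3. Clarke F. H., Ledyaev Yu. S. Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.*, 1994. Vol. 344. P. 307–324.
4. Clarke F. H., Ledyaev Yu. S., Stern R. J., Wolenski P. R. *Nonsmooth Analysis and Control Theory.* New York: Springer-Verlag, 1998.
5. Deimling K. *Nonlinear Functional Analysis.* Berlin: Springer-Verlag, 1985.
6. Dugundji J. Locally equiconnected spaces and absolute neighborhood retracts. *Fund. Math.*, 1965. Vol. 57. P. 187–193.
7. Hanner O., Rådström H. A generalization of a theorem of Fenchel. *Proc. Amer. Math. Soc.*, 1951. Vol. 2. P. 589–593.
8. Khlopin D. V. On two-sided unidirectional mean value inequality in a Fréchet smooth space. *Ural Math. J.*, 2023. Vol. 9, No. 2. P. 132–140. DOI: 10.15826/umj.2023.2.011
9. Ledyaev Yu. S., Treiman J. S. Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. *Russian Math. Surveys*, 2012. Vol. 67, No. 2. P. 345–373.
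10. Palais R. S. Lusternik–Schnirelman theory on Banach manifolds. *Topology*, 1966. Vol. 5. P. 115–132.
11. Rockafellar R. T., Wets R. J.-B. *Variational Analysis.* Berlin: Springer-Verlag, 2009.
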